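# Optimal Lipschitz Constants of Approximate Weak Solution Maps via Chords of the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preechasilp and Wangkeeree recently gave a Lipschitz estimate for approximate solutions of convex set optimization problems under the Minkowski-difference order. Their hypotheses force all values of the objective to be translates of one set. We determine how far the estimate extends beyond that case, for weakly compact convex feasible sets and continuous, convex, compact-valued objectives satisfying a one-sided Lipschitz condition. The best constant for perturbations of the feasible set is exactly the largest length-to-depth ratio of its long supported chords, and interval-valued objectives give the lower bound. In finite dimensions, stability for all such objectives is equivalent to strict convexity of the feasible set. For a Hilbert ball of diameter $\rho$ in dimension at least two, Lipschitz constant $M$ and tolerances above $\beta<\rho M$, the best constant is $\rho M/\beta$. For translates it is the square root of this number, up to an additive error of at most one.

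*2020 Mathematics Subject Classification.* 49J53, 49K40, 90C31, 52A05.

*Key words and phrases.* set optimization; Minkowski difference; approximate weak solutions; optimal Lipschitz constant; strict convexity.

## 1. Introduction

In set optimization, a decision is judged by a set of outcomes, so the stability of solutions depends on the relation used to compare sets. Under the order $\preceq_C^{m_2}$ of Karaman et al. [9], one set precedes another if it contains a downward translate of it. An arbitrarily small change of shape can destroy such an inclusion, which makes quantitative stability delicate.

Most results for Minkowski-difference orders are qualitative. Gupta and Srivastava [6] studied approximate weak solutions and their well-posedness. Ansari, Hussain and Sharma [1] obtained Painlevé–Kuratowski convergence of solution sets. Zhang and Xu [14] investigated the continuity of the associated scalarization. For related work on approximate solutions under other set orders, see Han and Li [8] and Han [7].

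The only quantitative result for this order that we know of is due to Preechasilp and Wangkeeree [12, Theorem 5.6]. It is a counterpart of the scalar theorem of Attouch and Wets [2]. For tolerances $\varepsilon_1,\varepsilon_2>\beta$, it bounds the Hausdorff distance between two approximate weak solution sets by

$$\frac{\rho}{\beta}|\varepsilon_1-\varepsilon_2|+q\Big(1+\frac{2\rho M}{\beta}\Big)\|\kappa_1-\kappa_2\|+\frac{2\rho L}{\beta}\|\mu_1-\mu_2\|.\tag{1.1}$$

Here the feasible sets $K(\kappa)$ have diameter at most $\rho$ and are $q$-Lipschitz in $\kappa$. The objective $F(x,\mu)$ is convex in $x$, and it has Lipschitz constants $M$ in $x$ and $L$ in $\mu$ with respect to a gap $G_e$. However, $G_e$ is finite only between translates (Proposition 2.1). Thus (1.1) concerns objectives whose values all have the same shape.

We ask how far (1.1) extends when the shape may vary. We replace the $G_e$-Lipschitz condition in $x$ by a one-sided condition, which every Hausdorff-Lipschitz objective satisfies for some $M$. Objectives are assumed continuous, compact-valued and convex on a common domain. The first and third coefficients of (1.1) survive unchanged. For the second, we obtain three results.

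First, for every pair of weakly compact convex feasible sets, we determine the largest possible distance between their solution sets within a factor of three (Theorem 3.2).

Second, we find the exact Lipschitz constant at every such set $K$ having a neighborhood in the domain (Theorem 4.2). It is

$$\max\Big\{1,\ \sup\frac{\|u-v\|}{\xi(u-v)}\Big\},$$

where $u,v\in K$, $\|u-v\|>\beta/M$, and $\xi$ is a norm-one functional supporting $K$ at $u$. We also determine the constant for translates within a factor of three (Theorem 4.4). In dimension at least two, these theorems give the following constants.

| Feasible set | Values are translates | Shape may vary |
|---|---|---|
| Hilbert ball, $\beta<\rho M$ | between $\sqrt{\rho M/\beta}$ and $1+\sqrt{\rho M/\beta}$ | exactly $\rho M/\beta$ |
| $\ell_p$ ball, $2\le p<\infty$, $\beta\to0$ | order $\beta^{-(p-1)/p}$ | order $\beta^{-(p-1)}$ |
| segment in a supporting hyperplane, $\beta\to0$ | order $\beta^{-1}$ | $+\infty$ |

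Third, we extend (1.1) to objectives of varying shape, with optimal coefficients, whenever the chord ratio is bounded (Theorem 5.1). Without this bound, the solution map of a fixed smooth interval-valued objective can be discontinuous at almost every parameter (Theorem 5.5).

Curvature is a known source of stability. The closest result of this kind is that of Balashov and Repovš [3, Theorem 3.1]. They control the intersection of a moving uniformly convex set with a moving convex set by the inverse modulus of convexity, which gives a Hölder exponent of at most $1/2$. In our setting the positive tolerance removes the influence of short chords, and the estimate becomes Lipschitz. Our upper bound exchanges points along a segment, a device familiar from monotone comparative statics; see Quah [13].

Section 2 collects the definitions and a dual description of approximate solutions. Section 3 treats pairs of feasible sets. Section 4 computes the optimal constants, and Section 5 applies them to parametric problems.

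## 2. Preliminaries

Let $X$ and $Y$ be nonzero real normed spaces, let $C\subset Y$ be a closed convex pointed cone with dual cone $C^*$, and fix $e\in\operatorname{int}(C)$. We write $\mathbb B$ for the closed unit ball of $X$, $\mathcal H$ for the Hausdorff distance, and $t_+=\max\{t,0\}$.

For nonempty $A,B\subset Y$, put $A\dot-B=\{z\in Y:z+B\subset A\}$. As in [9, 12], $A\preceq_C^{m_2}B$ means that $A\dot-B$ meets $-C$, and $A\prec_C^{m_2}B$ means that it meets $-\operatorname{int}(C)$. With $\inf\varnothing=+\infty$, set

$$I(A,B)=\inf\{t\in\mathbb R:A\preceq_C^{m_2}te+B\},\qquad G_e(A,B)=\max\{I(A,B),I(B,A)\}.$$

**Proposition 2.1.** *Let $A,B$ be nonempty and bounded. If $A\dot-B$ and $B\dot-A$ are nonempty, in particular if $G_e(A,B)<\infty$, then $A$ is a translate of $B$.*

*Proof.* Suppose that $B+z\subset A$ and $A+z'\subset B$. Then $A+k(z+z')\subset A$ for all $k\in\mathbb N$, so $z'=-z$ by boundedness. Hence $A=B+z$. □

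Let $\mathcal N$ be the set of functionals on nonempty compact convex sets of the form

$$\nu(A)=\sum_{i=1}^k\min_{a\in A}\eta_i(a),\qquad \eta_i\in Y^*,\quad \lambda:=\sum_{i=1}^k\eta_i\in C^*,\quad\lambda(e)=1.$$

This set is convex. It is nonempty because some $\lambda_0\in C^*$ satisfies $\lambda_0(e)=1$. Each $\nu$ is additive, positively homogeneous and Hausdorff-Lipschitz. The next lemma is an ordered version of the classical dual criteria for containment under translation; compare Lutwak [11].

**Lemma 2.2.** *For nonempty compact convex $A,B\subset Y$,*

$$I(A,B)=\sup_{\nu\in\mathcal N}\big(\nu(A)-\nu(B)\big).$$

*Proof.* If $B+te-c\subset A$ with $c\in C$, then $\nu(A)-\nu(B)\le\lambda(te-c)\le t$. This proves "$\ge$".

Now let $t<I(A,B)$. Then $\bigcap_{b\in B}(A-b)$ misses $te-C$. By compactness, so does $\bigcap_{i=1}^k(A-b_i)$ for some $b_1,\dots,b_k\in B$. In $Y^k$, strictly separate the compact convex set $\prod_i(A-b_i)$ from the closed convex set $\{(z,\dots,z):z\in te-C\}$. This gives $\eta_1,\dots,\eta_k\in Y^*$, with sum $\lambda$, such that

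$$\sum_i\Big(\min_A\eta_i-\min_B\eta_i\Big)\ge\sum_i\Big(\min_A\eta_i-\eta_i(b_i)\Big)>\sup_{c\in C}\lambda(te-c).$$

Hence $\lambda\in C^*$, and the supremum equals $t\lambda(e)$. If $\lambda(e)>0$, dividing by $\lambda(e)$ yields $\nu\in\mathcal N$ with $\nu(A)-\nu(B)>t$. Otherwise $\lambda=0$, and the list $\lambda_0,N\eta_1,\dots,N\eta_k$ yields such a $\nu$ for large $N$. □

Fix a nonempty bounded convex set $D\subset X$. Let $\mathcal K$ be the family of its nonempty weakly compact convex subsets. Let $\mathcal K^\circ$ consist of those $K\in\mathcal K$ with $K+\delta\mathbb B\subset D$ for some $\delta>0$.

**Definition 2.3.** Let $\mathcal F$ be the class of Hausdorff-continuous maps $F:D\rightrightarrows Y$ with nonempty compact values that are $m_2$ $C$-convex, that is,

$$F(\alpha x+(1-\alpha)y)\preceq_C^{m_2}\alpha F(x)+(1-\alpha)F(y)\qquad(x,y\in D,\ \alpha\in[0,1]).$$

For $M>0$, define

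$$\mathcal T_M=\{F\in\mathcal F:\ I(F(y),F(x))\le M\|x-y\|\ \ \forall x,y\in D\},$$

$$\mathcal F_M=\{F\in\mathcal F:\ I(F(y),F(x))\ge -M\|x-y\|\ \ \forall x,y\in D\}.$$

Every value $A$ of a map in $\mathcal F$ is convex. Indeed, taking $x=y$ gives $c\in C$ with $A-c\subset\frac12(A+A)-c\subset A$. Boundedness forces $c=0$, so the closed set $A$ is midpoint convex.

The inequality defining $\mathcal T_M$ is assumption (vi) of [12, Theorem 5.6]. By Proposition 2.1, the values of a map in $\mathcal T_M$ are translates of one another. Lemma 2.2 gives $I(A,B)+I(B,A)\ge0$, so $\mathcal T_M\subset\mathcal F_M$. Taking $\nu(A)=\min_A\lambda_0$ shows that every $F\in\mathcal F$ with Hausdorff-Lipschitz constant $M/\|\lambda_0\|$ also belongs to $\mathcal F_M$.

Let $F\in\mathcal F$, $K\in\mathcal K$ and $\varepsilon>0$. Following [6, 12], we use two solution sets.

- $S^w_F(\varepsilon,K)$ consists of the $x\in K$ for which no $y\in K$ satisfies $F(y)+\varepsilon e\prec_C^{m_2}F(x)$.
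- $S_F(\varepsilon,K)$ consists of the $x\in K$ for which no $y\in K$ with $F(y)\ne F(x)$ satisfies $F(y)+\varepsilon e\preceq_C^{m_2}F(x)$.

Define the gain of $y$ over $x$, and the gap function, by

$$p(x,y)=-I(F(y),F(x))\in[-\infty,\infty),\qquad\psi_K(x)=\sup_{y\in K}p(x,y).$$

The definitions give (see also [12, Proposition 2.4])

$$\{x\in K:\psi_K(x)<\varepsilon\}\subset S_F(\varepsilon,K)\subset S^w_F(\varepsilon,K)=\{x\in K:\psi_K(x)\le\varepsilon\}.\tag{2.1}$$

By Lemma 2.2, $\Phi_F=\{\nu\circ F:\nu\in\mathcal N\}$ is a convex family of continuous convex functions on $D$, and

$$p(x,y)=\inf_{\varphi\in\Phi_F}\big(\varphi(x)-\varphi(y)\big).\tag{2.2}$$

**Proposition 2.4.** *Let $F\in\mathcal F$, $K\in\mathcal K$ and $x\in K$.*

*(i) The supremum defining $\psi_K(x)$ is attained, and*
$$\psi_K(x)=\inf_{\varphi\in\Phi_F}\Big(\varphi(x)-\min_K\varphi\Big).$$

*(ii) If $y$ attains it, then $\psi_K(x+\tau(y-x))\le(1-\tau)\psi_K(x)$ for $\tau\in[0,1]$.*

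*(iii) The sets in (2.1) are nonempty and have the same closure.*

*(iv) Let $F_1,F_2\in\mathcal F$ satisfy $G_e(F_1(z),F_2(z))\le\delta$ for all $z\in D$. If $\operatorname{diam}K\le\rho$ and $\varepsilon_1,\varepsilon_2>\beta>0$, then*

$$\mathcal H\big(S^w_{F_1}(\varepsilon_1,K),S^w_{F_2}(\varepsilon_2,K)\big)\le\frac\rho\beta\big(|\varepsilon_1-\varepsilon_2|+2\delta\big).$$

*Proof.* (i) The expression $\varphi(x)-\varphi(y)$ is affine in $\varphi$ on the convex set $\Phi_F$. It is concave and weakly upper semicontinuous in $y$ on the weakly compact convex set $K$. Under these conditions Fan's minimax theorem [5] gives $\max_y\inf_\varphi=\inf_\varphi\max_y$.

(ii) Put $x_\tau=x+\tau(y-x)$. By (2.2), we have $p(x,x_\tau)\ge\tau\psi_K(x)$ and $p(x,z)\ge p(x,x_\tau)+p(x_\tau,z)$. Hence $p(x_\tau,z)\le(1-\tau)\psi_K(x)$ for every $z\in K$.

(iii) Apply (ii) with $\tau=1$ and with $\tau\downarrow0$.

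(iv) Lemma 2.2 gives $|\nu\circ F_1-\nu\circ F_2|\le\delta$, so by (i) the two gap functions differ by at most $2\delta$. Let $x\in S^w_{F_1}(\varepsilon_1,K)$. Its gap $E$ for $F_2$ is at most $\varepsilon_1+2\delta$. If $E>\varepsilon_2$, then (ii) with $\tau=1-\varepsilon_2/E$ gives a point of $S^w_{F_2}(\varepsilon_2,K)$ within $\rho(E-\varepsilon_2)/\beta$ of $x$. The other excess is bounded symmetrically. □

By (iii), every Hausdorff estimate for $S^w_F$ below also holds for $S_F$.

**Remark 2.5.** The proof of (1.1) in [12] uses the assertion [12, Lemma 2.2] that $I(A,F(\cdot))$ is concave. This can fail. For $C=\mathbb R^2_+$, $e=(1,1)$, $F(x)=\{(x,1-x)\}$ and $A=F(\frac12)$, one finds $I(A,F(x))=|x-\frac12|$. We use Proposition 2.4(ii) in its place.

All our lower bounds use objectives of the following form.

**Example 2.6.** Let $a:D\to\mathbb R$ be convex and $M$-Lipschitz, and let $w:D\to[0,\infty)$ be concave and continuous. Put

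$$F(x)=[a(x),a(x)+w(x)]\,e.$$

One such segment precedes another exactly when it is at least as long and its left endpoint is no larger. Hence

$$p(x,y)=\begin{cases}a(x)-a(y),&w(y)\ge w(x),\\-\infty,&w(y)<w(x),\end{cases}\tag{2.3}$$

and $F\in\mathcal F_M$. If $w=0$, then $F\in\mathcal T_M$.

## 3. Two-sided estimates for a pair of feasible sets

Fix $\varepsilon,M>0$ and put $\ell=\varepsilon/M$. For $K_1,K_2\in\mathcal K$, the largest possible distance between the solution sets is

$$W(K_1,K_2)=\sup_{F\in\mathcal F_M}\mathcal H\big(S^w_F(\varepsilon,K_1),S^w_F(\varepsilon,K_2)\big).$$

We compare it with distances measured along segments. For $x\in K_1$, $y\in K_2$ and $t>0$, set

$$r(x,y)=\max\big\{\operatorname{dist}(y,K_1\cap[x,y]),\ \operatorname{dist}(x,K_2\cap[x,y])\big\},$$

$$d_t=\max\big\{\mathcal H(K_1,K_2),\ \sup\{r(x,y):x\in K_1,\ y\in K_2,\ \|x-y\|\ge t\}\big\},$$

with $\sup\varnothing=0$. The next lemma constructs an objective that detects where a given line enters a feasible set.

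**Lemma 3.1.** *For distinct $x,y\in D$ there is an objective $F\in\mathcal F_M$ as in Example 2.6, independent of $\varepsilon$, such that for all $K_1,K_2\in\mathcal K$ with $x\in K_1$ and $y\in K_2$,*

$$\mathcal H\big(S^w_F(\varepsilon,K_1),S^w_F(\varepsilon,K_2)\big)\ge\min\big\{\operatorname{dist}(y,K_1\cap[x,y]),\ \|x-y\|-\ell\big\}.$$

*Proof.* Put $s=\|x-y\|$, $v=(x-y)/s$ and $\mathbb L=y+\mathbb Rv$. Choose $\pi\in X^*$ with $\|\pi\|=\pi(v)=1$. In Example 2.6 take

$$a(z)=M\pi(z-y),\qquad w(z)=\operatorname{diam}D-\operatorname{dist}(z,\mathbb L).$$

Let $r=\operatorname{dist}(y,K_1\cap[x,y])$. We may assume that $r>0$.

The width $w$ is maximal at $y$, so (2.3) gives $p(z,y)=a(z)$ for all $z$. Therefore $a\le\varepsilon$ on $S^w_F(\varepsilon,K_2)$.

Now consider $z^*=y+\min\{r+\ell,s\}v\in K_1$. By (2.3), $p(z^*,z)>-\infty$ only if $z\in\mathbb L$. The segment $K_1\cap\mathbb L$ begins at $y+rv$, so $a\ge Mr$ on it. Hence $\psi_{K_1}(z^*)\le M\ell=\varepsilon$, that is, $z^*\in S^w_F(\varepsilon,K_1)$. Since $a$ is $M$-Lipschitz,

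$$\operatorname{dist}\big(z^*,S^w_F(\varepsilon,K_2)\big)\ge\frac{a(z^*)-\varepsilon}{M}=\min\{r,s-\ell\}.\qquad\square$$

**Theorem 3.2.** *For all $K_1,K_2\in\mathcal K$ and $t>0$,*

$$\min\{d_t,\ t-\ell\}\ \le\ W(K_1,K_2)\ \le\ d_t+(d_t+t-\ell)_+.\tag{3.1}$$

*Consequently, $\Delta\le W(K_1,K_2)\le3\Delta$, where $\Delta=\inf\{\sigma>0:d_{\ell+\sigma}\le\sigma\}$.*

*Proof.* A constant objective shows that $W\ge\mathcal H(K_1,K_2)$. Lemma 3.1, applied to both orderings of the pair, then gives the lower bound.

For the upper bound, fix $F\in\mathcal F_M$. By symmetry and Proposition 2.4(iii), it suffices to bound $\operatorname{dist}(x,S^w_F(\varepsilon,K_2))$ for $x\in K_1$ with $\psi_{K_1}(x)<\varepsilon$. Proposition 2.4(i) provides $\varphi\in\Phi_F$ and $\eta>0$ with

$$\varphi(x)-\min_{K_1}\varphi\le\varepsilon-\eta.$$

Put $Z=\{z\in K_2:\|z-x\|\ge t\}$.

*Step 1. There is $x'\in K_2$ with $\|x'-x\|\le d_t$ and $p(x',z)\le\varepsilon$ for all $z\in Z$.*

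If $Z$ is empty, take a point of $K_2$ nearest to $x$. Otherwise choose $y\in Z$ with $\varphi(y)\le\inf_Z\varphi+\eta$. With $\tau=r(x,y)/\|x-y\|\in[0,1]$, set

$$x'=x+\tau(y-x)\in K_2,\qquad y'=y+\tau(x-y)\in K_1.$$

Then $\|x'-x\|\le d_t$, and convexity gives

$$\varphi(x')+\varphi(y')\le\varphi(x)+\varphi(y).\tag{3.2}$$

For $z\in Z$, it follows from (2.2) and (3.2) that

$$p(x',z)\le\varphi(x')-\varphi(y)+\eta\le\varphi(x)-\varphi(y')+\eta\le\varepsilon.$$

*Step 2. We have $\operatorname{dist}(x',S^w_F(\varepsilon,K_2))\le(d_t+t-\ell)_+$.*

Suppose that $E=\psi_{K_2}(x')>\varepsilon$, and let $z\in K_2$ attain this value. By Step 1, $z\notin Z$, so $\|z-x'\|\le t+d_t$. Since $F\in\mathcal F_M$, we have $E\le M\|z-x'\|$. Proposition 2.4(ii) now gives a point of $S^w_F(\varepsilon,K_2)$ whose distance from $x'$ is

$$\Big(1-\frac\varepsilon E\Big)\|z-x'\|\le\|z-x'\|-\ell\le d_t+t-\ell.$$

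This proves (3.1). Finally, take $t=\ell+\sigma$. If $0<\sigma<\Delta$, then $d_t>\sigma$ and so $W\ge\sigma$. If $d_t\le\sigma$, then $W\le3\sigma$. □

**Remark 3.3.** Step 1 uses no Lipschitz constant for $\varphi$. This matters because the Lipschitz constants in $\Phi_F$ can be unbounded once the shape of $F$ varies.

## 4. Optimal Lipschitz constants of approximate solution maps

Let $\operatorname{lip}_F(\varepsilon,K)\in[0,\infty]$ be the infimum of the Lipschitz constants of $S^w_F(\varepsilon,\cdot)$ over the neighborhoods of $K$ in $(\mathcal K,\mathcal H)$. For a class $\mathcal A$ of objectives, the optimal constant at $K$ for tolerances above $\beta>0$ is

$$\Lambda(\mathcal A;K,\beta)=\sup\{\operatorname{lip}_F(\varepsilon,K):F\in\mathcal A,\ \varepsilon>\beta\}.$$

A *supported chord* of $K$ is a triple $(u,v,\xi)$ with $u,v\in K$, $\xi\in X^*$, $\|\xi\|=1$ and $\xi(u)=\max_K\xi$. Its *length* is $s=\|u-v\|$ and its *depth* is $b=\xi(u-v)\in[0,s]$. Let $\operatorname{Ch}(K)$ be the set of all such pairs $(s,b)$. With $s/0=+\infty$ for $s>0$, put

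$$\chi_K(t)=\max\big\{1,\ \sup\{s/b:(s,b)\in\operatorname{Ch}(K),\ s>t\}\big\}.$$

Throughout this section, $\ell_0=\beta/M$.

We use the following case of the Brøndsted–Rockafellar theorem [4]. *If $K$ is a closed convex subset of a Banach space, $x\in K$, $\alpha>0$ and $\xi(x)\ge\sup_K\xi-\alpha^2$, then there are $u\in K$ and a functional $\xi'$ with $\|u-x\|\le\alpha$, $\|\xi'-\xi\|\le\alpha$ and $\xi'(u)=\max_K\xi'$.* It applies to every $K\in\mathcal K$, since a weakly compact set is closed in the completion of $X$.

**Lemma 4.1.** *For $K\in\mathcal K$ and $\eta>0$ there is $\delta>0$ with the following property. Let $K_1,K_2\in\mathcal K$ be within Hausdorff distance $\delta$ of $K$, and let $x\in K_1$, $y\in K_2$, $\tau\in[0,1]$. If $z=x+\tau(y-x)\notin K_2$, then some $(s,b)\in\operatorname{Ch}(K)$ satisfies*

$$s\ge\|x-y\|-\eta,\qquad\operatorname{dist}(z,K_2)\le\mathcal H(K_1,K_2)-\tau(b-\eta).$$

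*Proof.* Choose $\delta$ so that $\alpha=\sqrt{2\delta}<1$ and $\alpha+2\delta+2\alpha\operatorname{diam}K\le\eta$. By separation, there is a norm-one functional $\xi$ with

$$\operatorname{dist}(z,K_2)=\xi(z)-\max_{K_2}\xi\le\mathcal H(K_1,K_2)-\tau\xi(x-y).\tag{4.1}$$

Since $\xi(y)<\xi(z)$, we have $\xi(x)\ge\xi(z)>\max_{K_2}\xi\ge\max_K\xi-\delta$.

Take $\bar x,v\in K$ within $\delta$ of $x,y$, respectively. Then $\xi(\bar x)\ge\max_K\xi-\alpha^2$. Apply the Brøndsted–Rockafellar theorem and normalize the resulting functional. We obtain a supported chord $(u,v,\xi')$ with $\|u-\bar x\|\le\alpha$ and $\|\xi'-\xi\|\le2\alpha$. Its length is at least $\|x-y\|-\eta$, and its depth is at most $\xi(x-y)+\eta$. The claim follows from (4.1). □

We can now prove the main result.

**Theorem 4.2.** *For every $K\in\mathcal K^\circ$ and $\beta,M>0$,*

$$\Lambda(\mathcal F_M;K,\beta)=\chi_K(\beta/M).$$

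*Moreover:*

*(i) The inequality "$\le$" holds for all $K\in\mathcal K$.*

*(ii) The inequality "$\ge$" needs only the objectives of Example 2.6. If $\operatorname{int}(K)\neq\varnothing$, it needs only translations of $K$.*

*(iii) If $K\in\mathcal K^\circ$ and $(s,0)\in\operatorname{Ch}(K)$ with $s>0$, then there are $F\in\mathcal F_M$ and sets $K_h\to K$ in $\mathcal K$ such that, for all $\varepsilon>0$,*
$$\mathcal H\big(S^w_F(\varepsilon,K_h),S^w_F(\varepsilon,K)\big)\ge s-\varepsilon/M.$$

*Proof. Upper bound.* Assume that $\chi=\chi_K(\ell_0)$ is finite. Fix $\varepsilon>\beta$, $t\in(\ell_0,\varepsilon/M)$ and $\chi'>\chi$. Choose $\eta\in(0,t-\ell_0)$ so small that

$$\frac{\sigma-\eta}{\chi}-\eta\ge\frac{\sigma}{\chi'}\qquad\text{for all }\sigma\ge t.$$

Let $K_1,K_2$ be as in Lemma 4.1, and put $h=\mathcal H(K_1,K_2)$. Take $x\in K_1$ and $y\in K_2$ with $\|x-y\|\ge t$.

Suppose that $x+\tau(y-x)\notin K_2$. The chord supplied by Lemma 4.1 has $s>\ell_0$, so $b\ge s/\chi$. Therefore

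$$0<h-\tau(b-\eta)\le h-\frac{\tau\|x-y\|}{\chi'}.$$

It follows that $\operatorname{dist}(x,K_2\cap[x,y])\le\chi'h$. Interchanging $K_1$ and $K_2$, we conclude that $d_t\le\chi'h$.

On a small enough neighborhood of $K$ we also have $\chi'h+t\le\varepsilon/M$. There (3.1) gives $W(K_1,K_2)\le\chi'h$. Letting $\chi'\downarrow\chi$ proves (i).

*Lower bound.* A constant objective and translations of $K$ show that $\Lambda\ge1$. Let $(u,v,\xi)$ be a supported chord of length $s>0$ and depth $b$. Let $F$ be the objective of Lemma 3.1 for $x=v$ and $y=u$. For a unit vector $n$ with $\xi(n)>0$ and small $h>0$, put

$$K_h=\operatorname{conv}\big(\{v\}\cup(K-hn)\big)\in\mathcal K,\qquad r_h=\operatorname{dist}(u,K_h\cap[u,v]).$$

Then $\mathcal H(K_h,K)\le h$. By Lemma 3.1,

$$\mathcal H\big(S^w_F(\varepsilon,K_h),S^w_F(\varepsilon,K)\big)\ge\min\{r_h,\ s-\varepsilon/M\}.\tag{4.2}$$

If $b=0$, then $v$ is the only point of $K_h$ at which $\xi$ equals $\xi(u)$. Thus $r_h=s$. This proves (iii), and shows that $\Lambda=\infty$ if $s>\ell_0$.

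If $b>0$ and $h\le b$, then $\xi\le\xi(u)-h\xi(n)$ on $K_h$. Along $[u,v]$ the functional $\xi$ decreases at rate $b/s$, so $r_h\ge h\xi(n)s/b$. For $s>\ell_0$, choose $\varepsilon\in(\beta,Ms)$ and let $h\downarrow0$ in (4.2). This gives $\operatorname{lip}_F(\varepsilon,K)\ge\xi(n)s/b$. Letting $\xi(n)\to1$ yields $\Lambda\ge s/b$.

Finally, if $\operatorname{int}(K)\ne\varnothing$, restricting to $v\in\operatorname{int}(K)$ does not change $\chi_K(\ell_0)$. For such $v$ and small $h$, we have $K_h=K-hn$. This proves (ii). □

**Corollary 4.3.** *Let $K\in\mathcal K^\circ$ and $M>0$.*

*(i) One has $\Lambda(\mathcal F_M;K,\beta)=O(1/\beta)$ as $\beta\downarrow0$ if and only if there is $c>0$ with $b\ge cs^2$ for all $(s,b)\in\operatorname{Ch}(K)$.*

*(ii) If $\dim X<\infty$, the following are equivalent:*

- *(a) the boundary of $K$ contains no nondegenerate segment;*
- *(b) $S^w_F(\varepsilon,\cdot)$ is Lipschitz near $K$ for all $F\in\mathcal F_M$ and $\varepsilon>0$;*
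- *(c) $S^w_F(\varepsilon,\cdot)$ is Hausdorff-continuous at $K$ for all $F\in\mathcal F_M$ and $\varepsilon>0$.*

*Proof.* (i) If $b\ge cs^2$, then $\chi_K(t)\le\max\{1,1/(ct)\}$. Conversely, suppose that $\chi_K(t)=O(1/t)$. Since $\chi_K$ is nonincreasing, there is $A$ with $\chi_K(t)\le A/t$ for $0<t\le\operatorname{diam}K$. Letting $t\uparrow s$ gives $s/b\le A/s$.

(ii) Under (a), every supported chord of positive length has positive depth. The supported chords of length at least $t>0$ form a compact set, so $\chi_K(t)<\infty$ and (b) follows. Clearly (b) implies (c). If the boundary contains a segment, a supporting functional at its midpoint makes it a chord of depth zero. Then (c) fails by Theorem 4.2(iii). □

We next return to the class of [12]. Put

$$\gamma_K(t)=\sup_{(s,b)\in\operatorname{Ch}(K)}\frac{s}{\max\{t,b\}},\qquad\Gamma_K(t)=\sup_{(s,b)\in\operatorname{Ch}(K)}\frac{2s}{t+b}.$$

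Note that $\gamma_K\le\Gamma_K\le2\gamma_K$ and $\Gamma_K(t)\le2\operatorname{diam}K/t$.

**Theorem 4.4.** *For every $K\in\mathcal K^\circ$ and $\beta,M>0$,*

$$\max\{1,\gamma_K(\beta/M)\}\le\Lambda(\mathcal T_M;K,\beta)\le1+\Gamma_K(\beta/M).$$

*The upper bound holds for all $K\in\mathcal K$.*

*Proof. Upper bound.* Let $F\in\mathcal T_M$ and $\varepsilon>\beta$. By Lemma 2.2, every $\varphi\in\Phi_F$ is $M$-Lipschitz. Fix $\Gamma'>\Gamma=\Gamma_K(\ell_0)$ and $\eta>0$ with $(2+\Gamma')\eta\le(\Gamma'-\Gamma)\ell_0$. Let $K_1,K_2$ be as in Lemma 4.1, with $h=\mathcal H(K_1,K_2)$.

Take $x\in K_1$ with $\psi_{K_1}(x)<\varepsilon$. It suffices to find a point of $S^w_F(\varepsilon,K_2)$ within $(1+\Gamma')h$ of $x$. Choose $\varphi\in\Phi_F$ with $\varphi(x)-\min_{K_1}\varphi<\varepsilon$, and let $y$ minimize $\varphi$ on $K_2$. Then $\varphi(x)-\varphi(y)\le\varepsilon+Mh$.

If $\|x-y\|\le\Gamma'h$, the point $y$ serves. Otherwise put

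$$\tau=\frac{\Gamma'h}{\|x-y\|},\qquad x'=x+\tau(y-x),\qquad y'=y+\tau(x-y).$$

A chord supplied by Lemma 4.1 satisfies

$$2\|x-y\|\le\Gamma(\ell_0+b)+2\eta\le\Gamma'(\ell_0+b-\eta),$$

and hence $\tau(b-\eta)\ge2h-\tau\ell_0$. Applying the lemma to both orderings of the pair gives

$$\operatorname{dist}(x',K_2)\le(\tau\ell_0-h)_+,\qquad\operatorname{dist}(y',K_1)\le(\tau\ell_0-h)_+.$$

*Case 1: $\tau\ell_0\le h$.* Then $x'\in K_2$ and $y'\in K_1$. By (3.2), $\varphi(x')-\varphi(y)\le\varphi(x)-\varphi(y')<\varepsilon$, so $x'$ serves.

*Case 2: $\tau\ell_0>h$.* Let $x''$ be a point of $K_2$ nearest to $x'$. Since $M\ell_0<\varepsilon$,

$$\varphi(x'')-\varphi(y)\le(1-\tau)(\varepsilon+Mh)+M(\tau\ell_0-h)\le\varepsilon.$$

Also $\|x''-x'\|\le h$, because $\operatorname{dist}(\cdot,K_2)$ is convex. So $x''$ serves.

*Lower bound.* A constant objective gives $\Lambda\ge1$. Let $(u,v,\xi)$ be a supported chord with $s>\max\{\ell_0,b\}$. Choose $c\in(\max\{\ell_0,b\}/s,1)$ and $\ell\in(\ell_0,cs)$, and put $\varepsilon=M\ell$. Take $\pi\in X^*$ with $\|\pi\|=1$ and $\pi(v-u)=s$. In Example 2.6, let $w=0$ and

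$$a(z)=M\max\{\xi(u-z),\ c\,\pi(z-u)\}.$$

Since $\min_Ka=a(u)=0$, every $z\in S^w_F(\varepsilon,K)$ satisfies $c\,\pi(z-u)\le\ell$.

Let $n$ be a unit vector with $\xi(n)>0$. On $K-hn$ we have $a\ge Mh\xi(n)$. Define $z_h=u+\tau_h(v-u)-hn$ by the condition

$$c\,\pi(z_h-u)=\ell+h\xi(n).$$

As $h\downarrow0$, we have $\tau_h\to\ell/(cs)\in(0,1)$ and $\xi(u-z_h)\to\ell b/(cs)<\ell$. For small $h$, therefore, $z_h\in K-hn$ and $a(z_h)=\varepsilon+Mh\xi(n)$. Hence $z_h\in S^w_F(\varepsilon,K-hn)$, and its distance from $S^w_F(\varepsilon,K)$ is at least $h\xi(n)/c$. Let $\xi(n)\to1$ and $c\downarrow\max\{\ell_0,b\}/s$. □

**Corollary 4.5.** *Let $\dim X\ge2$ and $K\in\mathcal K^\circ$.*

*(i) If $X$ is a Hilbert space, $K$ is a ball of diameter $\rho$, and $\beta<\rho M$, then*

$$\Lambda(\mathcal F_M;K,\beta)=\frac{\rho M}{\beta},\qquad\sqrt{\frac{\rho M}{\beta}}\le\Lambda(\mathcal T_M;K,\beta)\le1+\sqrt{\frac{\rho M}{\beta}}.$$

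*(ii) If $K$ is the unit ball of $X=\ell_p$ or $X=\ell_p^n$, with $2\le p<\infty$, then for $\beta<M/2$,*

$$\Lambda(\mathcal F_M;K,\beta)\asymp(M/\beta)^{p-1},\qquad\Lambda(\mathcal T_M;K,\beta)\asymp(M/\beta)^{(p-1)/p},$$

*with constants depending only on $p$.*

*Proof.* (i) Every supported chord satisfies $b\ge s^2/\rho$, with equality when $v$ lies on the sphere. Equality occurs for each $s\in[0,\rho]$. Hence $\chi_K(\ell_0)=\rho/\ell_0$. Also $\gamma_K(\ell_0)=\Gamma_K(\ell_0)=\sqrt{\rho/\ell_0}$, both attained at $s=\sqrt{\rho\ell_0}$.

(ii) Clarkson's inequality gives

$$1-\frac b2\le\Big\|\frac{u+v}{2}\Big\|\le\big(1-(s/2)^p\big)^{1/p},$$

so $b\ge\frac2p(s/2)^p$. This yields both upper bounds. For the lower bounds, take $u=(1,0,\dots)$ and $v=((1-t^p)^{1/p},t,0,\dots)$, with $\xi$ the first coordinate. Then $s\ge t$ and $b\le t^p$. Use $t=2\ell_0$ in $\chi_K$ and $t=\ell_0^{1/p}$ in $\gamma_K$. □

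On the disc, a single affine objective is extremal at all tolerances simultaneously.

**Example 4.6.** Let $X=\mathbb R^2$ be Euclidean, $K=\mathbb B$, $D=2\mathbb B$, and

$$F(z)=[z_2,\ z_2+2-z_1]\,e\in\mathcal F_1.$$

We claim that $\operatorname{lip}_F(\varepsilon,K)=2/\varepsilon$ for every $\varepsilon\in(0,2)$. Corollary 4.5 with $\beta\uparrow\varepsilon$ gives "$\le$".

By (2.3), $p(x,y)=x_2-y_2$ if $y_1\le x_1$, and $p(x,y)=-\infty$ otherwise. Comparing $z$ with $(z_1,-z_2)$ shows that $z_2\le\varepsilon/2$ on $S^w_F(\varepsilon,K)$. Put $c=-\sqrt{1-\varepsilon^2/4}$ and, for small $r>0$,

$$x_r=(c,\ \varepsilon/2+r),\qquad K_r=\operatorname{conv}\big(\{x_r\}\cup(1-r\varepsilon/2)K\big).$$

Every $y\in K_r$ satisfies $cy_1-\varepsilon y_2/2\le1-r\varepsilon/2$. If also $y_1\le c$, this forces $y_2\ge r-\varepsilon/2$. Thus $x_r\in S^w_F(\varepsilon,K_r)$. The solution set has moved by at least $r$, while $\mathcal H(K,K_r)\le(r\varepsilon+r^2)/2$. This proves the claim.

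## 5. Lipschitz properties of parametric problems

Let $U$ and $V$ be subsets of normed spaces, with $U$ convex. For feasible sets $K(\kappa)$, $\kappa\in U$, and objectives $F(\cdot,\mu)$, $\mu\in V$, write $S^w(\varepsilon,\kappa,\mu)=S^w_{F(\cdot,\mu)}(\varepsilon,K(\kappa))$.

**Theorem 5.1.** *Let $\beta,M>0$. Assume that:*

*(i) $K(\kappa)\in\mathcal K$ and $\operatorname{diam}K(\kappa)\le\rho$ for all $\kappa\in U$;*

*(ii) $\mathcal H(K(\kappa_1),K(\kappa_2))\le q\|\kappa_1-\kappa_2\|$ for all $\kappa_1,\kappa_2\in U$;*

*(iii) $\chi_{K(\kappa)}(\beta/M)\le\chi<\infty$ for all $\kappa\in U$;*

*(iv) $F(\cdot,\mu)\in\mathcal F_M$ for all $\mu\in V$;*

*(v) $G_e(F(x,\mu_1),F(x,\mu_2))\le L\|\mu_1-\mu_2\|$ for all $x\in D$ and $\mu_1,\mu_2\in V$.*

*Then, for all $(\varepsilon_i,\kappa_i,\mu_i)\in(\beta,\infty)\times U\times V$,*

$$\mathcal H\big(S^w(\varepsilon_1,\kappa_1,\mu_1),S^w(\varepsilon_2,\kappa_2,\mu_2)\big)\le\frac\rho\beta|\varepsilon_1-\varepsilon_2|+q\chi\|\kappa_1-\kappa_2\|+\frac{2\rho L}{\beta}\|\mu_1-\mu_2\|.$$

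*The estimate also holds for the $\varepsilon$-minimal solution sets.*

*Proof.* Let $\chi'>\chi$. By Theorem 4.2(i), the map $\kappa\mapsto S^w(\varepsilon_1,\kappa,\mu_1)$ is $q\chi'$-Lipschitz near each point of the compact segment $[\kappa_1,\kappa_2]$. Subdividing the segment and letting $\chi'\downarrow\chi$ gives the middle term. Proposition 2.4(iv), applied on $K(\kappa_2)$, gives the other two. The last assertion follows from Proposition 2.4(iii). □

**Remark 5.2.** None of the three coefficients can be lowered in general. For the second, take $K(\kappa)=K+q\kappa$ with small $\kappa\in X$, where $K\in\mathcal K^\circ$ has nonempty interior and $\chi_K(\beta/M)=\chi$, and apply Theorem 4.2(ii).

For the other two, let $\beta<\varepsilon<c<\rho M$, $K=D=[-\rho/2,\rho/2]$ and $F(x,\mu)=\{(c+2L\mu)xe/\rho\}$. Near $\mu=0$, the solution set is the initial interval of $K$ of length $\rho\varepsilon/(c+2L\mu)$. As $c\downarrow\beta$, the partial derivatives of this length at $\mu=0$ tend in absolute value to $\rho/\beta$ and $2\rho L/\beta$.

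If $F(\cdot,\mu)\in\mathcal T_M$, we may drop (iii) and use Theorem 4.4 in the proof. This recovers (1.1) for $\mathcal T_M$ without the concavity assertion discussed in Remark 2.5.

Theorem 5.1 applies even when the gap function is discontinuous and the solution sets are not closed.

**Example 5.3.** Let $X$, $K$ and $D$ be as in Example 4.6. Take $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$ and

$$F(x)=x_1e+[0,\ 4+x_1-\|x\|]\times[0,\ 4+x_2].$$

Applying Example 2.6 in each coordinate shows that $F\in\mathcal F_1$. It also shows that $p(x,y)=x_1-y_1$ if $\|y\|-y_1\le\|x\|-x_1$ and $y_2\ge x_2$, and that $p(x,y)=-\infty$ otherwise.

When $x_2>0$, these two conditions force $y_1\ge x_1$, so $\psi_K(x)=0$. On the other hand, $y=0$ gives $\psi_K(1,0)\ge1$. Thus $S^w_F(\varepsilon,K)$ is not closed for $\varepsilon<1$. Nevertheless, $\operatorname{lip}_F(\varepsilon,K)\le2/\varepsilon$ for these $\varepsilon$.

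Assumption (v) allows the shape to depend on $x$, but not on $\mu$. It cannot be replaced by Hausdorff-Lipschitz dependence on $\mu$.

**Example 5.4.** On the same disc, let $F(x,\mu)=[x_1,\ x_1+2+\mu x_1]\,e$ for $\mu\in[0,1]$. By (2.3), the weak solution set is all of $K$ when $\mu>0$. When $\mu=0$ it is $\{x\in K:x_1\le\varepsilon-1\}$. Hence it jumps at $\mu=0$ for every $\varepsilon<2$.

Finally, we show that without assumption (iii), instability is not confined to a null set of parameters. The result is in the spirit of inverse maximum theorems such as Komiya's [10].

**Theorem 5.5.** *Let $X=\mathbb R^2$ be Euclidean, $D=[-1,2]^2$, and $K(\kappa)=[0,1]\times\{\kappa\}$ for $\kappa\in[0,1]$. For every upper semicontinuous $\theta:[0,1]\to[0,1]$, there is an interval-valued $F\in\mathcal F_1$ with $C^\infty$ endpoints such that*

$$S^w_F(\varepsilon,K(\kappa))=[(\theta(\kappa)-\varepsilon)_+,\,1]\times\{\kappa\}\qquad(\varepsilon>0,\ \kappa\in[0,1]).$$

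*In particular, for one such $F$ and every $\varepsilon\in(0,\frac12]$, the solution map is Hausdorff-discontinuous at almost every $\kappa$.*

*Proof.* The function $\theta$ is a decreasing limit of continuous functions. By the Weierstrass theorem, there are therefore polynomials $P_j$, $j\ge1$, with $\theta=\inf_jP_j$ on $[0,1]$. Let $\omega\in C^\infty(\mathbb R)$ be convex, zero on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. Put

$$\omega_j(z)=\omega(z_1-P_j(z_2)),\qquad k_j(z)=\omega'(z_1-P_j(z_2))\,P_j''(z_2).$$

The Hessian of $\omega_j$ is a positive semidefinite matrix minus $\operatorname{diag}(0,k_j)$.

Choose $c_j>0$ so that $c_jk_j$ and all derivatives of $c_j\omega_j$ of orders $0,\dots,j$ are bounded in absolute value by $2^{-j}$ on $[-j-2,j+2]^2$. Then

$$w(z)=6-z_2^2-\sum_{j\ge1}c_j\omega_j(z)$$

is $C^\infty$ on $\mathbb R^2$, and it is positive and concave on $D$. Use this $w$ and $a(z)=-z_1$ in Example 2.6.

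The function $w(\cdot,\kappa)$ is constant on $[0,\theta(\kappa)]$ and strictly decreasing on $[\theta(\kappa),1]$. By (2.3), $\psi_{K(\kappa)}(z)=(\theta(\kappa)-z_1)_+$, which proves the formula.

For the last assertion, take closed nowhere dense sets $N_j\subset[0,1]$ whose union has measure one, and put

$$\theta=\frac12+\sum_{j\ge1}2^{-j-1}\mathbf 1_{N_j}.$$

This function is upper semicontinuous. By Baire's theorem it equals $\frac12$ on a dense set, so it is discontinuous at every point of $\bigcup_jN_j$. □

## 6. Conclusions

For continuous convex compact-valued objectives satisfying the one-sided Lipschitz condition, the sensitivity of approximate solutions to the feasible set is governed by its chords longer than $\beta/M$. The optimal constant is $\chi_K(\beta/M)$, and interval-valued objectives suffice for the lower bound. The order $1/\beta$ of [12] extends beyond translates exactly when the depth of supported chords is bounded below by a multiple of their squared length. It deteriorates to $\beta^{1-p}$ on $\ell_p$ balls with $2<p<\infty$. Continuity can fail once the feasible set has a segment longer than $\beta/M$ in a supporting hyperplane.

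## References

[1] Ansari, Q. H.; Hussain, N.; Sharma, P. K. Convergence of the solution sets for set optimization problems. *J. Nonlinear Var. Anal.* **6** (2022), no. 3, 165–183.

[2] Attouch, H.; Wets, R. J.-B. Quantitative stability of variational systems. III. ε-approximate solutions. *Math. Programming* **61** (1993), 197–214.

[3] Balashov, M. V.; Repovš, D. Uniform convexity and the splitting problem for selections. *J. Math. Anal. Appl.* **360** (2009), 307–316.

[4] Brøndsted, A.; Rockafellar, R. T. On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.* **16** (1965), 605–611.

[5] Fan, K. Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953), 42–47.

[6] Gupta, M.; Srivastava, M. Approximate solutions and Levitin–Polyak well-posedness for set optimization using weak efficiency. *J. Optim. Theory Appl.* **186** (2020), 191–208.

[7] Han, Y. Cone sequential compactness, weak minimal point sets, and applications to set optimization problems. Preprint, arXiv:2612.31957, 2026.

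[8] Han, Y.; Li, S.-J. Stability of the approximate solution sets for set optimization problems with the perturbations of feasible set and objective mapping. *Optimization* **73** (2023), no. 13, 3755–3785.

[9] Karaman, E.; Soyertem, M.; Atasever Güvenç, I.; Tozkan, D.; Küçük, M.; Küçük, Y. Partial order relations on family of sets and scalarizations for set optimization. *Positivity* **22** (2018), no. 3, 783–802.

[10] Komiya, H. Inverse of the Berge maximum theorem. *Econom. Theory* **9** (1997), 371–375.

[11] Lutwak, E. Containment and circumscribing simplices. *Discrete Comput. Geom.* **19** (1998), 229–235.

[12] Preechasilp, P.; Wangkeeree, R. Continuity and Lipschitz properties of approximate weak solution maps via nonlinear scalarization. *Carpathian J. Math.* **43** (2027), no. 1, 69–91.

[13] Quah, J. K.-H. The comparative statics of constrained optimization problems. *Econometrica* **75** (2007), no. 2, 401–431.

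[14] Zhang, Z. R.; Xu, Y. D. The continuity and convexity of a nonlinear scalarization function with applications in set optimization problems involving a partial order relation. *Mathematics* **12** (2024), no. 23, 22 pp.
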